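# What contractive autoencoders learn through a bottleneck: small-penalty asymptotics and the role of latent dimension four

Claude

*Autonomous unpublished manuscript*

## Abstract

The reconstruction contractive autoencoder is known to estimate the score when its reconstruction map is unconstrained. We determine what it learns when $m$-dimensional data must pass through a latent space of dimension $d\le m$. We study the population loss with a small penalty weight $\sigma^2$, and allow encoders and decoders of unlimited capacity. The data have a smooth positive density, either on a closed manifold with $\pi_1=\pi_2=0$ or, under tail conditions, on a Hadamard manifold of bounded curvature such as $\mathbb R^m$.

For $4\le d\le m$ we prove that the optimal loss is
$$\kappa m\sigma^2-\kappa^2\mathcal I\sigma^4+O(\sigma^6),\qquad \kappa=\frac{m-1}{d-1},$$
where $\mathcal I$ is the Fisher information. For autoencoders within $o(\sigma^4)$ of this value, the residual divided by $\sigma^2$ converges in mean square to $\kappa$ times the full $m$-dimensional score. An analogous law holds for ambient autoencoders on any closed submanifold of Euclidean space.

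For Euclidean latent spaces, the restrictions on dimension and topology are necessary. If $d\le3$ and $m\ge4$, the loss is at least of order $\sigma^2\log(1/\sigma)$. On a closed manifold with nontrivial $\pi_1$ or $\pi_2$, the intrinsic loss violates the formula at leading order.

## 1 Introduction

An autoencoder can be kept from copying its input by a narrow latent space or by a regularizer. The two devices have separate theories.

For regularizers, Alain & Bengio (2014) showed that the residual of a denoising or reconstruction contractive autoencoder estimates the score, the gradient of the log-density. Jang et al. (2023) formulated both objectives for Riemannian data and latent spaces and extended the score formula. Both analyses optimize over all reconstruction maps, so the latent space does not appear in the answer.

For latent spaces, much of the theory concerns topology. Exact reconstruction requires an embedding of the data space, which may not exist (de Haan & Falorsi, 2018; Batson et al., 2021). Kvalheim & Sontag (2024) showed that the mean squared error can still be made arbitrarily small when the latent and data dimensions agree. Their result gives no control of derivatives on the small set where reconstruction fails, and so it does not bound a contractive loss.

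With both devices in use, one might expect the autoencoder to discard information. For example, take data with a smooth positive density on the sphere $\mathrm S^{49}$ and a four-dimensional code. At almost every point, the Jacobian of the reconstruction annihilates at least 45 directions. We show that a nearly optimal autoencoder nevertheless recovers all 49 components of the score as the penalty tends to zero. Each comes out multiplied by 16.

In general the factor is $\kappa=(m-1)/(d-1)$. Under the assumptions of Section 3.1, a bottleneck of dimension $4\le d\le m$ has the same asymptotic effect on the loss and the residual as multiplying the penalty by $\kappa$. For Euclidean latent spaces and closed data spaces with $m\ge4$, this law holds exactly when $d\ge4$ and $\pi_1=\pi_2=0$.

The closest mathematical results concern Sobolev maps of low rank. Their weak density goes back to Hajłasz (1995); see also Liu et al. (2017). Faraco et al. (2018) and Kleiner et al. (2024) construct such maps with staircase laminates, a method we adapt. A low Jacobian rank, however, does not imply a factorization through $\mathbb R^d$. This is the distinction between Jacobian rank and bottleneck rank discussed by Jacot (2023). Even smoothing a map while preserving its rank bound can be impossible in the uniform norm (Goldstein & Hajłasz, 2018). Our main tool is that the two constraints have the same closure in $W^{1,2}$ when $d\ge4$. This is false for $d=3$.

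Section 2 recalls the unconstrained theory, Section 3 states our results, and Section 4 gives examples. The proofs are in the appendices.

## 2 Contractive autoencoders without a bottleneck

Let $\mathcal M$ be a connected $m$-dimensional Riemannian manifold with probability density $\rho$. Densities and integrals are taken with respect to Riemannian volume. The geometric reconstruction contractive autoencoder (GRCAE) of Jang et al. (2023) minimizes
$$\mathcal L_\sigma(r)=\int_{\mathcal M}\Big(\operatorname{dist}(r(x),x)^2+\sigma^2|Dr(x)|^2\Big)\rho \tag{1}$$
over maps $r:\mathcal M\to\mathcal M$, where $|\cdot|$ is the Hilbert–Schmidt norm. On $\mathbb R^m$, this is the objective of Alain & Bengio (2014).

Write $\operatorname{Log}_xy$ for the initial velocity of a minimal geodesic from $x$ to $y$, chosen measurably if it is not unique. Expanding the Euler–Lagrange equation, these works obtain
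$$\operatorname{Log}_xr(x)=\sigma^2\nabla\log\rho(x)+o(\sigma^2). \tag{2}$$
The expansion is around a Jacobian close to the identity. It cannot apply to a map that factors through a space of dimension less than $m$.

## 3 Contractive autoencoders with a bottleneck

### 3.1 Components of the problem

**Data space:** The density $\rho$ is smooth and positive throughout. Theorem 1 assumes one of the following.

- **(A1)** $\mathcal M$ is closed and $\pi_1(\mathcal M)=\pi_2(\mathcal M)=0$.
- **(A2)** $\mathcal M$ is complete and simply connected, with bounded nonpositive sectional curvature. Writing $|x|$ for the distance to a base point $o$, we have $\rho=O(e^{-j|x|})$ for every $j$, and $|\nabla\log\rho|+|\nabla^2\log\rho|=O(e^{C|x|})$ for some $C$.

Spheres of dimension at least three satisfy (A1). The geometric part of (A2) covers $\mathbb R^m$, hyperbolic space, and positive-definite matrices with the affine-invariant metric. Its tail conditions hold for finite nondegenerate Gaussian mixtures on $\mathbb R^m$.

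**Autoencoders:** The latent space $\mathcal N$ is a smooth $d$-dimensional manifold. An autoencoder is a composition $r=g\circ f$ of locally Lipschitz maps $f:\mathcal M\to\mathcal N$ and $g:\mathcal N\to\mathcal M$. We write $\mathcal L^*_\sigma$ for the infimum of (1) over autoencoders.

**Constants:** We set
$$\kappa=\frac{m-1}{d-1},\qquad V=\nabla\log\rho,\qquad \mathcal I=\int|V|^2\rho .$$
Constants in the theorems may depend on $\mathcal M$, $\rho$ and $d$. They do not depend on $\sigma$ or $r$.

### 3.2 The optimal loss and the learned score

**Theorem 1.** *Assume (A1) or (A2), let $4\le d\le m$, and let $\mathcal N$ be any $d$-dimensional manifold. For small $\sigma$,*
$$\mathcal L^*_\sigma=\kappa m\sigma^2-\kappa^2\mathcal I\sigma^4+O(\sigma^6), \tag{3}$$
*and every autoencoder $r$ satisfies*
$$\int\Big|\frac{\operatorname{Log}_xr(x)}{\sigma^2}-\kappa\nabla\log\rho\Big|^2\rho\ \le\ 4\,\frac{\mathcal L_\sigma(r)-\mathcal L_\sigma^*}{\sigma^4}+C\sigma^2. \tag{4}$$

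The theorem does not require a minimizer to exist, and it assumes no derivative bounds uniform in $\sigma$.

The constant comes from the inequality
$$(d-1)|A|^2\ge(\operatorname{tr}A)^2-\operatorname{tr}(A^2)\qquad\text{for }\operatorname{rank}A\le d .$$
The right side is a null Lagrangian. Its average over the gradient of any compactly supported perturbation of the identity is $m(m-1)$, which forces an average energy of at least $\kappa m$. Lin (1987) used this device to prove that $x/|x|$ minimizes energy. We must make the bound accurate to second order on a curved space, and attain it with actual encoders and decoders.

The same factor appears for ordinary autoencoders under the manifold hypothesis, with $m$ the intrinsic dimension. Here no topological assumption is needed.

**Theorem 2.** *Let $\mathcal M\subset\mathbb R^n$ be a closed $m$-dimensional submanifold with mean curvature vector $H=\Delta_{\mathcal M}x$, and let $4\le d\le m$. Consider the loss*
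$$\int_{\mathcal M}\big(|r(x)-x|^2+\sigma^2|Dr|^2\big)\rho$$
*over $r=g\circ f$, where $f:\mathbb R^n\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^n$ are $C^1$ and $Dr$ is the ambient Jacobian. Then (3) and (4) hold with $\operatorname{Log}_xr(x)$ replaced by $r(x)-x$, the score by $V+H$, and $\mathcal I$ by $\int|V+H|^2\rho$.*

### 3.3 The roles of dimension and topology

**Theorem 3.** *Consider the intrinsic loss (1) with $\mathcal N=\mathbb R^d$. In each case below, there is $c>0$ such that the bound holds for small $\sigma$.*

*(a) If $d\le3$ and $m\ge4$, then $\mathcal L^*_\sigma\ge c\,\sigma^2\log(1/\sigma)$.*

*(b) If $3\le d\le m$ and $\mathcal M$ is closed with $\pi_1(\mathcal M)\neq0$ or $\pi_2(\mathcal M)\ne0$, then $\mathcal L_\sigma^*\ge(\kappa m+c)\sigma^2$.*

The Jacobian rank does not explain (a), since Sobolev maps of rank three approximate the identity with bounded energy. The obstruction comes from the way surfaces separate $\mathbb R^3$. It disappears in dimension four.

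**Theorem 4.** *Let $\Omega$ be a compact Riemannian manifold of dimension $m\ge3$, possibly with boundary, and let $d\ge4$. The closure in $W^{1,2}(\Omega;\mathbb R^n)$ of the compositions of smooth maps $\Omega\to\mathbb R^d\to\mathbb R^n$ is exactly*
$$\{u:\operatorname{rank}Du\le d\ \text{almost everywhere}\}.$$
*For $d=3$ this fails when $\Omega$ is a four-dimensional ball and $n=4$.*

## 4 Case studies

### 4.1 Gaussian data

For the standard Gaussian on $\mathbb R^m$, every linear autoencoder has reconstruction error at least $m-d$. For $4\le d\le m$, the nonlinear optimum of the entire regularized loss is $\kappa m\sigma^2-\kappa^2m\sigma^4+O(\sigma^6)$. Autoencoders within $o(\sigma^4)$ of it satisfy $r(x)=(1-\kappa\sigma^2)x+o(\sigma^2)$ in $L^2(\rho)$.

### 4.2 Sampling and mode seeking

Jang et al. (2023) use the residual for Langevin sampling and mode seeking. In the setting of Theorem 1, the field read off from (2) converges to $\nabla\log\rho^\kappa$. This field has the correct zeros and directions, but its Langevin diffusion targets the sharpened density proportional to $\rho^\kappa$. Dividing the residual by $\kappa\sigma^2$ removes the bias. For $3\times3$ positive-definite matrices and $d=4$, the factor is $\kappa=5/3$.

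### 4.3 Denoising autoencoders

On a closed manifold, the infimum of the denoising loss $\mathbb E\operatorname{dist}(r(\tilde x),x)^2$ is the same for every latent dimension $d\ge1$. To see this, approximate a Borel map $r$ by a map with finitely many values. Encode these values by integers, continuously outside a set of small probability, and decode along a path through them. The denoising and contractive objectives therefore stop being interchangeable once there is a bottleneck.

## 5 Conclusion

Under (A1) or (A2), and for small penalties, a contractive autoencoder with $4\le d\le m$ latent dimensions learns the whole score, multiplied by $(m-1)/(d-1)$. Three Euclidean latent dimensions do not attain this order of loss.

These results concern population losses and unlimited capacity. Our constructions oscillate on fine scales, and we make no claim about the network size they need or whether training finds them. We also do not determine the exact order of the loss for $d\le3$.

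# Appendix

## A Mathematical backgrounds

Besides basic algebraic topology, we use the following standard facts.

**(F1) Triangulations.** A compact smooth manifold is the image of a finite Euclidean simplicial complex under a bi-Lipschitz map that is smooth on each closed simplex (Whitehead, 1940). The complex has arbitrarily fine subdivisions whose simplices belong to finitely many similarity classes (Edelsbrunner & Grayson, 2000).

**(F2) Laminates.** Let $A$ be the final value of a finite matrix-valued martingale that starts at $I$, in which every split is into two matrices with rank-one difference. On any box, there are uniformly Lipschitz maps, equal to the identity on the boundary, whose gradient distributions converge to the law of $A$ (Kleiner et al., 2024, Lemma 2.2).

**(F3) Jacobi field estimates.** Suppose the curvature is bounded, the injectivity radius is positive, and $t=\operatorname{dist}(x,y)$ is small. Then $\nabla_x\operatorname{Log}_xy=-I+O(t^2)$. The map $D_y\operatorname{Log}_xy$ preserves the radial–orthogonal splitting. It is isometric on the radial part and has operator norm at most $1+Ct^2$ on the orthogonal part. Moreover, if $|X|,|\nabla X|\le1$, then $R(x)=\operatorname{Exp}_xX(x)$ satisfies
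$$|DR|^2=m+2\operatorname{div}X+O(|X|^2+|\nabla X|^2).$$

**(F4) Lipschitz maps.** An autoencoder has $\operatorname{rank}Dr\le d$ almost everywhere, because $\ker Df\subset\ker Dr$ wherever both derivatives exist. A function on a finite union of compact convex polytopes is Lipschitz if it is Lipschitz on each of them.

**(F5) Small cycles.** In a closed Riemannian manifold, integral cycles of sufficiently small mass are null-homologous (Federer & Fleming, 1960).

## B Proof of Theorem 4

The idea is to make the map affine on many small cells and collapse the gaps onto a two-dimensional skeleton. The image of this skeleton has codimension at least two in $\mathbb R^d$, so the decoder can be corrected there at negligible cost.

Let $\operatorname{dev}(u)$ be the $L^2$ norm of the distance from $Du$ to the linear maps of rank at most $d$.

**Lemma 1.** *Let $\Omega$ be as in Theorem 4 and $d\ge4$. For smooth $u:\Omega\to\mathbb R^n$ and $0<\theta<1/2$, there are smooth $f_j:\Omega\to\mathbb R^d$ and $g_j:\mathbb R^d\to\mathbb R^n$ such that $g_j\circ f_j\to u$ in $L^2$ and*
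$$\limsup_j\|D(g_j\circ f_j)-Du\|_2\le C\varepsilon_0,\qquad \varepsilon_0=\frac{\operatorname{dev}(u)}{\theta}+\sqrt\theta\,\|Du\|_2 .$$
*The constant $C$ is independent of $u$ and $\theta$.*

*Proof.* Identify $\Omega$ with a polyhedron using (F1). Let $\mathcal A$ be the $W^{1,2}$ closure of the smooth compositions.

**Step 1: affine cells.** In each $m$-simplex, take the closed cubes $C_i$ of a grid of side $\ell$ that lie in its interior. Let $x_i$ be their centers, let $A_i$ be a matrix of rank at most $d$ nearest to $Du(x_i)$, and set $a_i(x)=u(x_i)+A_i(x-x_i)$.

Let $C_i'$ be the concentric cube of side $(1-\theta)\ell$. Choose cutoffs $\zeta_i$ supported in $C_i$, equal to one on $C'_i$, with $|D\zeta_i|\le C/(\theta\ell)$. Put $w=u+\sum_i\zeta_i(a_i-u)$.

On $C_i$ we have $|Dw-Du|\le C\theta^{-1}\sup_{C_i}|Du-A_i|$. The shell $C_i\setminus C_i'$ has relative volume at most $m\theta$. Thus, as $\ell\to0$, we have $w\to u$ uniformly and
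$$\|Dw-Du\|_2+\|Dw\|_{L^2(\Omega\setminus Q)}\le C\varepsilon_0+o(1), \tag{5}$$
where for now $Q=\bigcup_iC_i'$.

Take a much finer subdivision from (F1). Replace $w$ by its piecewise linear interpolant, and redefine $Q$ as the union of the $m$-simplices contained in some $C_i'$. The interpolants converge in $W^{1,\infty}$, so (5) persists. It remains to find an element of $\mathcal A$ suitably close to $w$.

**Step 2: a map to the latent space.** Factor each $a_i$ through $\mathbb R^d$ by affine maps. Translate the factors so that the images of the $C_i'$ have separated convex neighborhoods. This gives a piecewise linear $F:\Omega\to\mathbb R^d$ and a smooth $g_0$, affine on each neighborhood, with $w=g_0\circ F$ on $Q$.

Perturb the vertex values of $F$ so that any $d+1$ or fewer are affinely independent. Reset $w$ to $g_0\circ F$ at the vertices of $Q$. For a small enough perturbation, both (5) and the identity $w=g_0\circ F$ on $Q$ remain valid.

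**Step 3: collapsing the gaps.** Let $S$ be the 2-skeleton and $X=Q\cup S$. We use the radial retraction familiar from Federer & Fleming (1960) and Bethuel (1991). Successively for $k=m,\dots,3$, project every $k$-simplex not contained in $Q$ from its barycenter onto its boundary. The composition $\varphi$ takes values in $X$, fixes $X$, and maps each simplex into itself. It is locally Lipschitz outside a closed polyhedral set of codimension at least three.

In cone coordinates with radius $\lambda\in(0,1]$, a radial projection has derivative $O(1/\lambda)$ and volume factor $\lambda^{k-1}$. Since $\int_0^1\lambda^{k-3}d\lambda<\infty$, induction gives $\varphi\in W^{1,2}$ and
$$\int_\alpha|D\varphi|^2\le C\operatorname{vol}(\alpha) \tag{6}$$
for every $m$-simplex $\alpha$, uniformly in the mesh.

For Lipschitz maps on $X$, write $b_j\rightsquigarrow b$ if, on every simplex of $X$ of dimension at least two, $b_j\to b$ in $L^2$ with bounded $W^{1,2}$ norms. For the fixed mesh, the same induction bounds $\|b\circ\varphi\|_2$ and $\|D(b\circ\varphi)\|_2$ by constant multiples of the sums of the corresponding norms on these simplices. Hence $b_j\rightsquigarrow b$ implies $b_j\circ\varphi\to b\circ\varphi$ weakly in $W^{1,2}(\Omega)$.

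Let $\mathcal V$ consist of the Lipschitz maps $b:X\to\mathbb R^n$ for which $b\circ\varphi$ lies in the $W^{1,2}$ closure of
$$\{g\circ F\circ\varphi:\ g\text{ smooth}\}.$$
This closure is a *linear* subspace, so it is weakly closed. Therefore $\mathcal V$ is linear and closed under $\rightsquigarrow$. By mollification, it contains $G\circ F$ for every Lipschitz $G$. Approximating $F\circ\varphi$ by uniformly bounded smooth maps shows that $b\circ\varphi\in\mathcal A$ whenever $b\in\mathcal V$.

**Step 4: correcting the decoder.** We claim that $w|_X\in\mathcal V$. It suffices to treat $e=w-g_0\circ F$, which vanishes on $Q$.

The map $F$ is injective on any union of simplices having at most $d+1$ vertices. Two triangles have more vertices than this only if $d=4$ and they are disjoint. Their image planes then affinely span $\mathbb R^4$ and meet in at most one point. Thus the set $Y$ of points of $S$ that share their image with another point of $S$ is finite.

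Let $e_j=e\cdot\psi(j\operatorname{dist}(\cdot,Q\cup Y))$, where $\psi$ is Lipschitz, zero on $[0,1]$ and one on $[2,\infty)$. The cutoff near $Q$ produces a bounded gradient because $|e|\le C\operatorname{dist}(\cdot,Q)$. Near $Y$ it produces a gradient $O(j)$ on area $O(j^{-2})$. Hence $e_j\rightsquigarrow e$, and it suffices to treat a fixed $e_j$.

Its support $E$ is a compact subset of $S\setminus(Q\cup Y)$. By (F4) and Lipschitz extension, $e_j=G\circ F$ on $S$ for a bounded Lipschitz $G:\mathbb R^d\to\mathbb R^n$. Define
$$G_k(z)=\big(1-k\operatorname{dist}(z,F(E))\big)_+\,G(z).$$
Then $G_k\circ F=e_j$ on $S$, and $G_k$ has Lipschitz constant $O(k)$. We show that, for each simplex $\alpha\subset Q$,
$$\operatorname{vol}_\alpha\{x\in\alpha:\operatorname{dist}(F(x),F(E))<1/k\}=O(k^{-2}). \tag{7}$$

Consider the contribution of $E\cap\tau$ for one triangle $\tau$. If $\tau\cup\alpha$ has at most $d+1$ vertices, then $F(E\cap\tau)$ and $F(\alpha)$ are disjoint compact sets, and the contribution vanishes for large $k$.

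Otherwise the images of these vertices affinely span $\mathbb R^d$. Let $p:\mathbb R^d\to\mathbb R^{d-2}$ be an affine surjection whose zero set is the plane of $F(\tau)$. If $p\circ F$ has no zero on $\alpha$, the contribution again vanishes for large $k$. If it has a zero, the affine span of $p(F(\alpha))$ is a linear subspace containing the images of all the vertices of $\tau\cup\alpha$. It is therefore all of $\mathbb R^{d-2}$, and the contribution is $O(k^{-(d-2)})$. Since $d\ge4$, this proves (7).

By (7), $G_k\circ F$ tends to zero in $L^2$, with bounded energy, on each simplex of $Q$. So $G_k\circ F\rightsquigarrow e_j$, and the claim follows.

We conclude that $w\circ\varphi\in\mathcal A$. Since $w$ is affine on each simplex and $\varphi$ fixes $Q$, (6) gives
$$\|D(w\circ\varphi)-Dw\|_2\le C\|Dw\|_{L^2(\Omega\setminus Q)}.$$
Also $w\circ\varphi-w$ is uniformly small for a fine mesh. Together with (5), this proves the lemma. □

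**Proof of Theorem 4.** A strong limit of compositions has rank at most $d$, because a subsequence of the gradients converges almost everywhere. Conversely, let $u$ have rank at most $d$, and take smooth $u_j\to u$ in $W^{1,2}$. Then $\operatorname{dev}(u_j)\to0$. Apply Lemma 1, let $j\to\infty$, and then let $\theta\to0$. The failure for $d=3$ is proved in Appendix E.2. □

## C Proof of Theorem 1

Put $\Lambda=1+|V|^2+|\nabla V|$. If $\mathcal M$ is closed, let $\chi=1$. Under (A2), let $\chi$ be a smooth cutoff equal to one for $|x|\le a\log(1/\sigma)$ and zero for $|x|\ge a\log(1/\sigma)+1$. Hessian comparison lets us bound its first two derivatives uniformly.

Volume grows at most exponentially, so all moments of $\Lambda$ under $\rho$ are finite. For a sufficiently small fixed $a>0$,
$$\sup_{\operatorname{supp}\chi}\sigma^2\Lambda\to0,\qquad \int_{\{\chi<1\}}\Lambda\rho=O(\sigma^j)\quad\text{for every }j. \tag{8}$$

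### C.1 The lower bound

Fix a small $\delta>0$ below the injectivity radius. Given $r$, write
$$\ell=\operatorname{Log}_xr(x),\qquad t=|\ell|,\qquad s=\min(t^2/\delta^2,1).$$

**Lemma 2.** *Let $\mathcal M$ be closed or satisfy (A2), and let $3\le d\le m$. For small $\sigma$, every locally Lipschitz $r$ with $\operatorname{rank}Dr\le d$ almost everywhere satisfies*
$$\mathcal L_\sigma(r)\ge\kappa m\sigma^2-\kappa^2\mathcal I\sigma^4+\frac14\int|\ell-\kappa\sigma^2V|^2\rho+\frac{\sigma^2}{10}\int s|Dr|^2\rho-C\sigma^6 .$$

*Proof.* **Step 1: an algebraic inequality.** Let $q(A)=(\operatorname{tr}A)^2-\operatorname{tr}(A^2)$, and let $A^s$ and $A^a$ be the symmetric and antisymmetric parts of $A$. Suppose $\operatorname{rank}A\le d$, and let $P$ be the orthogonal projection onto its range. Then $\operatorname{tr}A=\langle P,A^s\rangle$, so $(\operatorname{tr}A)^2\le d|A^s|^2$. Since $\operatorname{tr}(A^2)=|A^s|^2-|A^a|^2$ and $d\ge3$,
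$$q(A)+|A^a|^2\le(d-1)|A^s|^2+2|A^a|^2\le(d-1)|A|^2. \tag{9}$$

**Step 2: truncating the residual.** Define $\Phi(x,y)=(1-s)^2\operatorname{Log}_xy$, with $s$ computed from $t=\operatorname{dist}(x,y)$. This map is $C^1$. By (F3), the radial singular value of $D_y\Phi$ is $|(1-s)(1-5s)|\le1-s/5$. For small $\delta$, the others are at most $(1-s)^2(1+s)\le1-s$. Also $|\nabla_x\Phi+I|\le Cs$.

The vector field $v(x)=\Phi(x,r(x))$ therefore satisfies $I+\nabla v=B+O(s)$, where $B=D_y\Phi\circ Dr$ has rank at most $d$ and $|B|^2\le(1-s/5)|Dr|^2$. Put $W=(\nabla v)^a$. Applying (9) to $B$ gives
$$q(I+\nabla v)+|W|^2\le(d-1)(1-s/5)|Dr|^2+Cs(1+|Dr|).$$
Now $q(I+\nabla v)=m(m-1)+2(m-1)\operatorname{div}v+q(\nabla v)$. Young's inequality yields
$$\Big(1-\frac s{10}\Big)|Dr|^2\ge\kappa m+2\kappa\operatorname{div}v+\frac{q(\nabla v)+|W|^2}{d-1}-Cs. \tag{10}$$

**Step 3: integration by parts.** For smooth vector fields,
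$$\operatorname{div}(v\operatorname{div}v-\nabla_vv)=q(\nabla v)-\operatorname{Ric}(v,v),$$
$$v\operatorname{div}v-\nabla_vv=\operatorname{div}(v\otimes v)-\nabla|v|^2-4Wv .$$
Integrating against $\eta=\chi^2\rho$ gives
$$\int\eta\,q(\nabla v)=\int\Big(\eta\operatorname{Ric}(v,v)+\nabla^2\eta(v,v)-(\Delta\eta)|v|^2+4\langle\nabla\eta,Wv\rangle\Big).$$
This identity extends to locally Lipschitz $v$ by approximation. The only derivative of $v$ on the right is $W$, which (10) controls. Indeed, where $\eta>0$,
$$\eta|W|^2+4\langle\nabla\eta,Wv\rangle\ge-4|v|^2|\nabla\eta|^2/\eta,\qquad |\nabla^2\eta|+|\nabla\eta|^2/\eta\le C\Lambda\rho .$$
Since $|v|\le t$,
$$\int\eta\big(q(\nabla v)+|W|^2\big)\ge-C\int_{\operatorname{supp}\chi}\Lambda t^2\rho. \tag{11}$$

**Step 4: completing the square.** Let $V_\chi=\nabla\eta/\rho$. Multiply (10) by $\eta\le\rho$ and integrate. Using (11), $s\le Ct^2$ and $|v-\ell|\le Ct^2$, we obtain
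$$\int\Big(1-\frac s{10}\Big)|Dr|^2\rho\ge\kappa m\int\eta-2\kappa\int\langle V_\chi,\ell\rangle\rho-C\int_{\operatorname{supp}\chi}\Lambda t^2\rho .$$
By the first part of (8), for small $\sigma$,
$$t^2-2\kappa\sigma^2\langle V_\chi,\ell\rangle-C\sigma^2\Lambda t^2\mathbf 1_{\operatorname{supp}\chi}\ge\tfrac12|\ell-\kappa\sigma^2V_\chi|^2-\kappa^2\sigma^4|V_\chi|^2-C'\sigma^6\Lambda^2 .$$
By the second part, $1-\int\eta$ and $\int|V-V_\chi|^2\rho$ are $O(\sigma^j)$ for every $j$. The lemma now follows from
$$|\ell-\kappa\sigma^2V_\chi|^2\ge\tfrac12|\ell-\kappa\sigma^2V|^2-\kappa^2\sigma^4|V-V_\chi|^2.\qquad\square$$

### C.2 The upper bound

We first build a staircase laminate, choosing small steps so that (9) is almost an equality.

**Lemma 3.** *For $2\le d\le m$ and $\varepsilon>0$, there is $\psi\in C_c^\infty((0,1)^m;\mathbb R^m)$ such that $A=I+D\psi$ satisfies*
$$\int AA^\top\le(\kappa+\varepsilon)I,\qquad\int\operatorname{dist}(A,\{\operatorname{rank}\le d\})^2\le\varepsilon .$$

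*Proof.* Fix $\lambda>1$ and start from $A=I$. Visit the diagonal entries in a fixed order for $J$ rounds. While more than $d$ entries are nonzero, multiply the visited entry by $\lambda$ with probability $1/\lambda$, and by zero otherwise. This is a martingale as in (F2). Each elementary symmetric polynomial $e_k$ of the diagonal is affine in every entry, so $\mathbb E\,e_k(A)=\binom mk$.

At least $d$ entries are always nonzero, and their ratios are at most $\lambda$. Hence $2e_2(A)\ge(d-1)|A|^2/\lambda$, and $\mathbb E|A|^2\le\lambda\kappa m$.

If the final rank exceeds $d$, all nonzero entries equal $\lambda^J$. The identity for $e_{d+1}$ bounds the probability of this event by $2^m\lambda^{-J(d+1)}$. Thus
$$\mathbb E\big[|A|^2\mathbf 1_{\operatorname{rank}A>d}\big]\le m2^m\lambda^{-J(d-1)}.$$
Take $\lambda$ close to one and then $J$ large.

Averaging over the $m!$ visiting orders makes $\mathbb E\,AA^\top$ a multiple of $I$. Realize these laws on $m!$ equal slabs using (F2), and approximate the displacement in $W^{1,2}_0$ by a smooth one. □

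**Lemma 4.** *Let $4\le d\le m$. Let $\Omega$ be a compact Riemannian $m$-manifold, possibly with boundary, smoothly embedded in $\mathbb R^n$, and let $\omega\ge0$ be continuous on $\Omega$. Let $R$ be a smooth map from $\mathbb R^n$ to a Riemannian manifold, constant outside a compact set. Then there are smooth $f_j:\Omega\to\mathbb R^d$ and $g_j:\mathbb R^d\to\mathbb R^n$ such that $r_j=R\circ g_j\circ f_j$ satisfies*
$$\int_\Omega\operatorname{dist}(r_j,R)^2\to0,\qquad\limsup_j\int_\Omega|Dr_j|^2\omega\le\kappa\int_\Omega|D(R|_\Omega)|^2\omega .$$

*Proof.* Cover all but volume $\varepsilon$ of $\Omega$ by finitely many disjoint interior cubes in $(1+\varepsilon)$-bi-Lipschitz charts. Extend the map $\psi$ of Lemma 3 periodically. On a coordinate cube $[0,a]^m$, set
$$u_k(x)=x+\frac ak\,\psi(kx/a),$$
and set $u_k(x)=x$ outside the cubes. For large $k$, this is a smooth self-map of $\Omega$, and it converges uniformly to the identity. Periodic averaging gives, for large $k$,
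$$\int|D(R\circ u_k)|^2\omega\le\kappa\int|D(R|_\Omega)|^2\omega+C\varepsilon,\qquad\operatorname{dev}(u_k)^2\le C\varepsilon,\qquad\|Du_k\|_2\le C,$$
where $C$ is independent of $\varepsilon$.

Fix such a $k$, with $u_k$ within $\varepsilon$ of the identity. Lemma 1 with $\theta=\varepsilon^{1/4}$ gives compositions $b_j\to u_k$ in $L^2$ with $\limsup\|Db_j-Du_k\|_2\le C\varepsilon^{1/8}$. We have
$$|D(R\circ b_j)|\le|DR(b_j)Du_k|+C|Db_j-Du_k|.$$
The first term converges in $L^2$ to $|D(R\circ u_k)|$ by dominated convergence. Let $\varepsilon\to0$ and take a diagonal sequence. □

The next lemma is a version of the almost-retraction argument of Hajłasz (1994).

**Lemma 5.** *If $\mathcal M\subset\mathbb R^n$ satisfies (A1), there are smooth maps $P_j:\mathbb R^n\to\mathcal M$, each constant outside a compact set, with $P_j|_{\mathcal M}\to\mathrm{id}$ in $W^{1,2}$.*

*Proof.* Triangulate $\mathcal M$ and subdivide barycentrically. Each resulting $m$-simplex has exactly three vertices in the original 2-skeleton. Let $\lambda$ be the sum of their barycentric coordinates. Then $\operatorname{vol}\{\lambda\le\varepsilon\}=O(\varepsilon^3)$.

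The set $\{\lambda\ge1/4\}$ deformation retracts onto the 2-skeleton, so its inclusion is null-homotopic by (A1). Homotopy extension and smoothing give a smooth null-homotopic $h:\mathcal M\to\mathcal M$ equal to the identity on $\{\lambda\ge1/2\}$.

Let $\mu(\lambda)$ be piecewise linear with $\mu(0)=0$, $\mu(\varepsilon)=1/2$ and $\mu(1)=1$. Define a homeomorphism $\Psi_\varepsilon$ by multiplying those three coordinates by $\mu/\lambda$ and the others by $(1-\mu)/(1-\lambda)$. Its Lipschitz constant is $O(1/\varepsilon)$, and that of its inverse is $O(1)$.

The map $\Psi_\varepsilon^{-1}\circ h\circ\Psi_\varepsilon$ is null-homotopic. It equals the identity on $\{\lambda\ge\varepsilon\}$ and has energy $O(\varepsilon)$ elsewhere. Approximate it uniformly and in $W^{1,2}$ by a smooth map. Extend that map to $\mathbb R^n$ by running a null-homotopy outward in a tubular neighborhood of $\mathcal M$. □

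**Lemma 6.** *Under the assumptions of Theorem 1, let $R:\mathcal M\to\mathcal M$ be smooth and equal to the identity outside a compact set. Then $\mathcal L_\sigma^*\le\mathcal L_{\sqrt\kappa\sigma}(R)$ for every $\sigma>0$.*

*Proof.* First take $\mathcal N=\mathbb R^d$. Under (A1), apply Lemma 4 to $R\circ P_j$ with $\omega=\rho$, and let $j\to\infty$.

Under (A2), identify $\mathcal M$ smoothly with $\mathbb R^m$ through $\operatorname{Log}_o$. Let
$$c_L(x)=\operatorname{Exp}_o\big(\zeta(|x|/L)\operatorname{Log}_ox\big),$$
where $\zeta$ is a smooth cutoff equal to one on $[0,1]$ and zero on $[2,\infty)$. Nonpositive curvature makes these maps uniformly Lipschitz. By dominated convergence, we may replace $R$ by $R\circ c_L$, which is constant outside the ball $B_{2L}$.

For $a\in[2L+1,2L+2]$, the radial retraction $p_a$ onto $\overline B_a$ is 1-Lipschitz. By the tail assumption, it pushes $\rho\mathbf 1_{\mathcal M\setminus B_a}$ to a measure on $\partial B_a$ with density at most some $C_L$.

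On $\Omega=\overline B_{2L+2}$, choose a continuous $\omega\ge\rho$ that equals $\rho$ on $B_{2L}$ and is at least $\rho+C_L$ outside $B_{2L+1}$. For every function $\phi\ge0$ on $\Omega$,
$$\int_{2L+1}^{2L+2}\int_{\mathcal M}(\phi\circ p_a)\rho\;da\le\int_\Omega\phi\,\omega .$$
Take $r_j$ from Lemma 4, and apply this inequality to $|Dr_j|^2$ and to $\operatorname{dist}(r_j,R)^2$. We have $R\circ p_a=R$, and $DR=0$ wherever $\omega\ne\rho$. Hence the average over $a$ of $\mathcal L_\sigma(r_j\circ p_a)$ has upper limit at most $\mathcal L_{\sqrt\kappa\sigma}(R)$.

All the encoders constructed have compact range, so their decoders can be made constant outside a ball. Identifying $\mathbb R^d$ with a chart of $\mathcal N$ gives the general case. □

### C.3 Proof of Theorem 1

Take $R(x)=\operatorname{Exp}_x(\kappa\sigma^2\chi V)$. By (F3), (8) and integration by parts,
$$\mathcal L_{\sqrt\kappa\sigma}(R)=\kappa m\sigma^2+\kappa^2\sigma^4\int(\chi^2-2\chi)|V|^2\rho+O(\sigma^6)=\kappa m\sigma^2-\kappa^2\mathcal I\sigma^4+O(\sigma^6).$$
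Lemma 6 gives the upper bound in (3). Lemma 2, which applies by (F4), gives the lower bound. Subtracting the upper bound from the inequality of Lemma 2 gives (4). □

## D Proof of Theorem 2

The ambient Jacobian has norm at least that of its restriction to $T\mathcal M$. Equality holds if the encoder is precomposed, near $\mathcal M$, with the nearest-point projection. We may therefore use the tangential differential.

For the upper bound, extend $R=x+\kappa\sigma^2(V+H)$ to a smooth compactly supported map of $\mathbb R^n$. On $\mathcal M$,
$$|DR|^2=m+2\kappa\sigma^2(\operatorname{div}V-|H|^2)+O(\sigma^4).$$
Lemma 4 and integration by parts give the required bound.

For the lower bound, split $r-x=v+\nu$ into tangential and normal parts, and put $t=|r-x|$. Let $\mathrm{II}$ be the second fundamental form and $A_\nu$ the shape operator, so that $A_\nu$ is symmetric and $\operatorname{tr}A_\nu=\langle H,\nu\rangle$. The tangential and normal parts of $Dr$ are
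$$B=I+\nabla v-A_\nu,\qquad N=\nabla^\perp\nu+\mathrm{II}(v,\cdot).$$
Since $B$ has rank at most $d$, (9) gives
$$|Dr|^2\ge|N|^2+\kappa m+2\kappa(\operatorname{div}v-\langle H,\nu\rangle)+\frac{q(\nabla v-A_\nu)+|(\nabla v)^a|^2}{d-1}.$$

Expand $q$ and integrate against $\rho$. The terms involving only $v$ are bounded below by (11), and $|q(A_\nu)|\le Ct^2$. In the mixed term, integration by parts moves the derivative from $v$ to $\rho A_\nu$. Its integral is thus at most $C\int t(t+|N|)\rho$ in absolute value. Absorbing $|N|$ by Young's inequality, we get
$$\int|Dr|^2\rho\ge\kappa m-2\kappa\int\langle V+H,r-x\rangle\rho-C\int t^2\rho .$$
Completing the square as in Lemma 2 proves both assertions. □

## E Proof of Theorem 3

### E.1 An obstruction in three latent dimensions

Chains and linking numbers in this subsection have coefficients in $\mathbb F_2$. We identify $h\in\mathbb F_2^3$ with a subset of $\{1,2,3\}$.

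Identify a tubular neighborhood of a round 2-sphere in $\mathbb R^4$ with $\mathrm S^2\times\mathbb C$. Choose four disjoint closed round discs $D_h\subset\mathrm S^2$, indexed by the sets with $|h|\ge2$. For $i=1,2,3$, choose a smooth $a_i\ge0$ whose zero set is $\bigcup_{h\ni i}D_h$. Let $Z_i$ be the graph of $a_i\zeta^i$, where $\zeta$ is a primitive cube root of unity, and let
$$K=Z_1\cup Z_2\cup Z_3.$$
Each pair of these spheres shares a disc that the third avoids, and all three share one further disc.

For each $h\ne0$, choose a small relatively open disc $O_h\subset K$ that lies in $Z_i$ for $i\in h$ and avoids the other spheres. Choose a small transverse disc $\Delta_h\subset\mathbb R^4$ that meets $K$ at exactly one point, lying in $O_h$. Then $\partial\Delta_h$ links $Z_i$ exactly when $i\in h$. Write $\Delta_i=\Delta_{\{i\}}$.

By Mayer–Vietoris, the $Z_i$ form a basis of $H_2(K)$. Alexander duality therefore gives smooth singular 2-chains $\Sigma_h$ in $\mathbb R^4\setminus K$ with
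$$\partial\Sigma_h=\partial\Delta_h+\sum_{i\in h}\partial\Delta_i. \tag{12}$$

**Lemma 7.** *There are $c_0,C_0,c_1>0$ with the following property. If $f:K\to\mathbb R^3$ and $g:\mathbb R^3\to\mathbb R^4$ are locally Lipschitz, $r=g\circ f$ and $t=|r(x)-x|$, then*
$$J:=\sum_{i=1}^3\int_{Z_i}\Big(\mathbf 1_{t\ge c_0}+\mathbf 1_{c_0\le t\le C_0}|D(r|_{Z_i})|^2\Big)\ge c_1 .$$

*Proof.* We derive a contradiction when $J$ is small.

**Step 1: avoiding the poorly reconstructed set.** Let $T$ be the union of the discs $\Delta_h$ and the supports of the $\Sigma_h$. Choose $c_0$ so that $K$ is more than $2c_0$ from every $\partial\Delta_h$ and $\Sigma_h$, and $K\setminus O_h$ is more than $2c_0$ from $\Delta_h$. Put $C_0=\operatorname{diam}(K\cup T)+2c_0$ and $B=\{t\ge c_0\}$.

Define $\tilde r=x+\beta(t)(r-x)$, where $\beta$ is one on $[0,c_0]$, zero on $[2c_0,\infty)$, and linear in between. Then $|\tilde r-x|\le c_0$, and $\tilde r=r$ off $B$.

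Apply the area formula to $(x,y)\mapsto r(x)-y$ and $(x,y)\mapsto\tilde r(x)-y$, with $y$ ranging over the parametrized surfaces forming $T$. It shows that the vectors $b\in\mathbb R^4$ for which $T+b$ meets $r(B\cap\{t\le C_0\})\cup\tilde r(B)$ have measure at most $CJ$. If $J$ is small, some $b$ with $|b|<c_0$ avoids this set. Points with $t>C_0$ cannot map into $T+b$ either.

Translate all the $\Delta_h$ and $\Sigma_h$ by $b$, keeping their names. Then:

1. $r(K)$ avoids every $\partial\Delta_h$ and $\Sigma_h$;
2. $r(K\setminus O_h)$ avoids $\Delta_h$;
3. $\operatorname{lk}(r_\#Z_1,\partial\Delta_1)=1$.

The first two properties follow from the choice of $c_0$. For the third, $r$ and $\tilde r$ agree near their common preimage of $\Delta_1$. After subdivision, $r_\#Z_1+\tilde r_\#Z_1$ is therefore a cycle that misses $\Delta_1$. Moreover, the straight homotopy from $\tilde r$ to the identity avoids $\partial\Delta_1$.

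All three properties survive small uniform perturbations of $f$. We may thus assume that $f$ is simplicial, for a triangulation of $\mathbb R^3$ and a triangulation of $K$ in which the $Z_i$ are subcomplexes.

**Step 2: labeling the latent space.** Each cycle $f_\#Z_i$ bounds a unique finite 3-chain. Label every tetrahedron by the vector $w\in\mathbb F_2^3$ of its coefficients in these three chains. Let $y_w$ be the sum of the triangles adjacent to exactly one tetrahedron labeled $w$. Each $y_w$ is a finite 2-cycle supported in $f(K)$, and $\sum_ww_1y_w=f_\#Z_1$.

Define $\xi:\mathbb F_2^3\to\mathbb F_2^3$ by $\xi_i(w)=\operatorname{lk}(g_\#y_w,\partial\Delta_i)$. Property 3 gives
$$\sum_ww_1\,\xi_1(w)=1. \tag{13}$$
Property 1 and (12) give $\operatorname{lk}(g_\#y_w,\partial\Delta_h)=h\cdot\xi(w)$.

Suppose the image under $g$ of a latent triangle meets $\Delta_h$. By property 2, every triangle of $K$ mapped onto it meets $O_h$, and so belongs to exactly those $Z_i$ with $i\in h$. The labels on the two sides of the latent triangle thus differ by $0$ or $h$. Such a triangle cannot occur in $y_w+y_{w+h}$.

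Consequently $g_\#(y_w+y_{w+h})$ misses $\Delta_h$ and does not link its boundary. This says that
$$(\xi(w)+\xi(w'))\cdot(w+w')=0\qquad\text{for all }w,w'. \tag{14}$$

**Step 3: parity.** Put $\bar\xi(w)=\xi(w)+\xi(0)$. Taking $w'=0$ in (14) gives $\bar\xi(w)\cdot w=0$. Expanding (14) then gives $\bar\xi(w)\cdot w'=\bar\xi(w')\cdot w$. Taking $w'=(1,0,0)$ shows that $\xi_1$ is affine in $w$.

So $w_1\xi_1(w)$ is a polynomial of degree at most two in three variables. Each of its monomials omits a variable, and its sum over $\mathbb F_2^3$ is therefore zero. This contradicts (13). □

### E.2 Proof of Theorem 3(a)

We apply Lemma 7 at every scale. The summation resembles the lower bound for the stretch of spanning trees of a grid (Alon et al., 1995). It suffices to treat $d=3$.

Take a coordinate ball $U$ with compact closure in its chart, and a smooth compactly supported $\Xi:\mathcal M\to\mathbb R^4$ equal to the first four coordinates on $U$. For an autoencoder $r$, put
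$$\tau(x)=|\Xi(r(x))-\Xi(x)|\le C\operatorname{dist}(r(x),x).$$

Regard $K$ as a subset of $\mathbb R^4\times\{0\}\subset\mathbb R^m$. For $x$ in a smaller concentric ball and $0<a\le a_0$, with $a_0$ small, the map
$$y\longmapsto\frac{\Xi(r(x+ay))-\Xi(x)}{a},\qquad y\in K,$$
factors through $\mathbb R^3$. Its displacement has length $\tau(x+ay)/a$. Integrating Lemma 7 over $x$ and using Fubini's theorem, we obtain
$$c\le\int_U\Big(\frac{\tau^2}{a^2}+\mathbf 1_{c_0a\le\tau\le C_0a}|Dr|^2\Big),$$
with $c>0$ independent of $a$ and $r$.

Sum over the scales $a=2^j\sigma\le a_0$, $j\ge0$. The intervals $[c_0a,C_0a]$ have bounded overlap, so
$$c'\log(1/\sigma)\le\int_U\Big(\frac{\operatorname{dist}(r(x),x)^2}{\sigma^2}+|Dr|^2\Big). \tag{15}$$
Since $\rho$ is bounded below on $U$, this proves (a). □

This also proves the last assertion of Theorem 4. On a four-dimensional ball, the retractions in (6), with $Q$ empty, have rank at most two and bounded energy. They converge uniformly to the identity as the mesh tends to zero. If they were $W^{1,2}$ limits of compositions through $\mathbb R^3$, they would satisfy (15), whose proof uses $r$ only on $U$. Taking the mesh smaller than $\sigma$ and letting $\sigma\to0$ gives a contradiction.

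### E.3 Proof of Theorem 3(b)

Every autoencoder through $\mathbb R^d$ is null-homotopic. With the notation of Lemma 2, we claim that
$$\int_{\{t\ge\delta/2\}}(1+|Dr|^2)\ge c. \tag{16}$$

Let $k\in\{1,2\}$ be the least index with $\pi_k(\mathcal M)\ne0$, and let $\gamma:\mathrm S^k\to\mathcal M$ be smooth and not null-homotopic. Embed $\mathcal M$ in $\mathbb R^n$ with nearest-point projection $\Pi$, and set $\gamma_b=\Pi(\gamma+b)$ for $b$ in a small ball. Averaging over $b$ pushes the measure of $\mathrm S^k$ to a measure of bounded density on $\mathcal M$. It thus suffices to bound below the integral of $\mathbf 1_{t\ge\delta/2}(1+|Dr|^2)$ along almost every $\gamma_b$.

If $k=1$, then $t$ must reach $\delta$ on $\gamma_b$, since otherwise $r\circ\gamma_b$ would be homotopic to $\gamma_b$. Either $t\ge\delta/2$ on the whole loop, or $t$ crosses from $\delta/2$ to $\delta$. As $|Dt|\le1+|Dr|$, both cases give a uniform lower bound.

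If $k=2$, the Hurewicz theorem gives $[\gamma_b]\ne0$ in $H_2(\mathcal M;\mathbb Z)$. Let $\tilde r(x)=\operatorname{Exp}_x(\beta(t)\ell)$, where $\beta$ is a smooth cutoff equal to one on $[0,\delta/2]$ and zero on $[\delta,\infty)$. This map is homotopic to the identity. Hence
$$(\tilde r\circ\gamma_b)_\#\mathrm S^2-(r\circ\gamma_b)_\#\mathrm S^2$$
is an integral cycle in the class $[\gamma_b]$. Its two terms cancel where $t<\delta/2$, so its mass is at most a constant times the integral in question. Now (F5) gives the lower bound, and (16) follows.

Finally, $|\ell-\kappa\sigma^2V|^2\ge t^2/2-C\sigma^4$, and $s\ge1/4$ on $\{t\ge\delta/2\}$. Lemma 2 and (16) therefore give
$$\mathcal L_\sigma(r)\ge\kappa m\sigma^2+c'\sigma^2-C\sigma^4$$
for every autoencoder $r$, which proves (b). □
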